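# Scaling Laws and Optimality for Kernel Transfer Learning in a Multiscale Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine can be transferred to a new task by training a second kernel machine on its outputs. In experiments, the performance of this method, called projection, grows linearly in the logarithm of the number of target examples. The theory that accompanied it covers only linear models and contains no logarithm. We derive the limiting squared error of projection with nonlinear kernels in a high-dimensional multiscale model. The inputs lie on a product of spheres, the ridge grows slowly, and the source tasks come from any rotation-invariant family with a non-negligible linear component on each sphere that the target uses. Away from explicit thresholds, we determine exactly which components of the target are learned, as a function of the numbers of source examples, source outputs and target examples. We then show that no algorithm has a better limiting risk when the target is a Gaussian process, the hidden coordinates are randomly rotated, and the source has enough outputs and at least as many examples as the target. Finally, for scale-invariant inputs and tasks, we obtain an explicit logarithmic law. For halfspace labels, it lies within 3% of a straight line over an explicit range of sample sizes, and transfer multiplies its slope.

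## 1 Introduction

Transfer learning uses a model trained on a source task to reduce the data needed for a target task. Its success is usually attributed to feature learning, which a kernel method does not perform. Radhakrishnan, Ruiz Luyten, Prasad and Uhler [1] nevertheless showed that kernel machines transfer well by *projection*, in which a second kernel machine is fitted to the outputs of the first. They found that performance follows a curve $a\log n_t+b$ in the number $n_t$ of target examples, that transfer can increase the slope $a$, and that even an inaccurate source model is useful. Their risk formulas concern linear models with isotropic inputs and are polynomial in $n_t$. It thus remained to explain what the nonlinear method learns, where the logarithm comes from, and how much is lost by not learning features.

Earlier theory gives upper bounds for predictors built on source features [2–4], for neural networks that transfer a hidden subspace [5], and for networks that learn a nonlinear feature and then a function of it [6]. Sharp results are available for linear transfer [7–9]. The closest work concerns a single kernel machine. Ghorbani, Mei, Misiakiewicz and Montanari showed that it acts as a projection onto low-degree polynomials, both on a sphere [10] and on a product of spheres [11]. Learning curves for other anisotropic inputs are studied in [12, 13]. These results take the input distribution of the kernel as given, whereas the second machine in projection receives the outputs of a trained model.

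In this work, we determine the limiting behavior of the two-stage predictor. In our model, the input consists of frequency *bands*, each divided into hidden *cells*. Consider a component of the target that couples $k$ hidden coordinates. Suppose that they belong to cells of dimensions $m_1,\dots,m_k$, lying in bands of dimensions $D_1,\dots,D_k$. A kernel machine trained only on the target needs about $D_1\cdots D_k$ examples to learn this component. Under the assumptions of Section 2.1, and ignoring arbitrarily small powers of the dimension, projection learns it exactly when three conditions hold.

- **Target examples.** The number $n_t$ exceeds the product $m_1\cdots m_k$.
- **Source outputs.** The number $c_s$ exceeds the largest $m_i$.
- **Source examples.** The number $n_s$ exceeds the largest $D_i$.

Only the first condition involves a product. Projection can therefore learn interactions of much higher degree than any that the source model has learned.

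These conditions reflect limits on the available information. For Gaussian process targets, randomly rotated bands, $n_t\le n_s$, and enough source outputs, we prove that no algorithm improves on them. This includes fine-tuning a deep network with access to all of the source data.

Natural images have roughly equal variance in each frequency octave [14]. When inputs and tasks have this scale invariance, the three conditions yield an explicit power series in $\log n_t$, which is nearly linear for targets whose linear component dominates.

## 2 Results

Given a kernel $K$, examples $X=[x^{(1)},\dots,x^{(n)}]$ and labels $y$, kernel ridge regression returns
$$\hat f(x)=y\,(K_n+\lambda I)^{-1}K(X,x),\qquad (K_n)_{ij}=K(x^{(i)},x^{(j)}).$$
The source dataset contains $n_s$ examples, each labeled by $c_s$ source tasks. The target dataset contains $n_t$ examples labeled by a real function $f_t$. All inputs are independent with a common distribution. We write $\|\cdot\|$ for its $L^2$ norm, $\|\cdot\|_p$ for its $L^p$ norm, and $|\cdot|$ for the Euclidean norm. The *risk* is $\mathcal R(\hat f)=\mathbb E\|\hat f-f_t\|^2$.

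Throughout, the input dimension $d$ tends to infinity, $\delta>0$ and $A\ge1$ are fixed, and $n_s,n_t,c_s\le d^A$. Terms $d^{o(1)}$ are uniform over cells.

### 2.1 A multiscale model for source and target tasks

Partition the $d$ coordinates into *cells* $C$ of sizes $m_C$. The latent vector $z=(z_C)$ has independent blocks, with $z_C$ uniform on the sphere of radius $\sqrt{m_C}$ in $\mathbb R^{m_C}$. The observed input is the unit vector
$$x=U\big(z_C/\sqrt{D_C}\big)_C,\qquad \sum_C m_C/D_C=1,$$
where $U$ is an unknown orthogonal matrix. A *band* is the union of all cells with the same value of $D_C$. Thus the bands are the eigenspaces of the input covariance, which does not reveal the cells. We regard tasks and predictors as functions of $z$. Let $G=\prod_C O(m_C)$ be the group that rotates each cell separately.

**Assumption 1 (inputs).** Every cell has $m_C\ge d^\delta$. Every band contains a cell with $m_C\ge D_C\,d^{-o(1)}$.

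Hence each band carries a non-negligible share of the variance, and its dimension is $D_C$ up to a factor $d^{o(1)}$. The number of bands may grow with $d$.

**Assumption 2 (tasks).** The source tasks $f^{(1)},\dots,f^{(c_s)}$ are independent copies of a random function $f$, independent of the inputs. It satisfies $\|f\|\le1$, and its law is invariant under $G$. On each cell $C$ in a set of *shared* cells,
$$\mathbb E\sum_{i\in C}\langle f,z_i\rangle^2\ge d^{-o(1)}.$$
The target depends only on the shared cells.

The source tasks may be discontinuous, may depend on other cells, and may have almost all of their variance in nonlinear components. The target need not resemble any of them.

**Assumption 3 (kernels).** The kernel on inputs is $\kappa(\langle x,x'\rangle)$, where $\kappa(r)=\sum_{k\ge0}b_kr^k$ is fixed, every $b_k$ is positive, and $\kappa(1)=1$. The ridge satisfies $\lambda\to\infty$ and $\lambda=d^{o(1)}$.

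Examples are the Laplace kernel and the normalized neural tangent kernel of a ReLU network with at least two hidden layers, with $\lambda=\log d$.

**Definition 1** (following [1]). Let $\hat f_s$ be the kernel machine trained on the source dataset, and let $u=\hat f_s/\sqrt{c_s}$. The **projected predictor** is $\hat f_t=\hat f_p\circ u$, where $\hat f_p$ is fitted to the target labels from the features $u$, using ridge $\lambda$ and the Laplace kernel $e^{-L|u-u'|}$ with fixed $L>0$. The **baseline predictor** $\hat f_b$ is the machine with kernel $\kappa$ trained only on the target dataset.

### 2.2 Scaling law for transfer via projection

A *type* is a vector $\mathbf k=(k_C)$ of nonnegative integers, and its degree is $|\mathbf k|=\sum_Ck_C$. Let $V_{\mathbf k}$ be the span of products of spherical harmonics of degree $k_C$ in each cell. These spaces form an orthogonal decomposition of $L^2$.

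**Definition 2.** Let $m(\mathbf k)=\prod_Cm_C^{k_C}$ and $D(\mathbf k)=\prod_CD_C^{k_C}$. The **loads** of a type for the baseline and projected predictors are
$$\ell_b(\mathbf k)=\frac{D(\mathbf k)}{n_t},\qquad 
\ell_p(\mathbf k)=\max\left\{\frac{m(\mathbf k)}{n_t},\ \max_{C:\,k_C>0}\frac{m_C}{c_s},\ \max_{C:\,k_C>0}\frac{D_C}{n_s}\right\},$$
where an empty maximum is zero.

The following theorem shows that each predictor learns the types with small load and discards those with large load. It is proved in Appendix C.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\varepsilon\in(0,1]$. Let $(\hat f,\ell)$ be either $(\hat f_t,\ell_p)$ or $(\hat f_b,\ell_b)$. Let $\Pi$ be the orthogonal projection onto the types with $\ell<1$. Let $\Gamma$ be the projection onto the critical types, those with $d^{-\varepsilon}<\ell<d^\varepsilon$. Uniformly over targets with $\|f_t\|\le1$,*
$$\mathbb E\|\hat f-\Pi f_t\|^2\le9\|\Gamma f_t\|^2+o(1),$$
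$$\Big|\mathcal R(\hat f)-\|f_t-\Pi f_t\|^2\Big|\le\|\Gamma f_t\|^2+o(1).$$
*For the baseline predictor, Assumption 2 is not needed.*

**Remarks.** The baseline statement is a version of the result of [11] that allows a growing number of spheres. We include it for comparison with the statement about projection.

For a simple example, take isotropic inputs with one shared cell of dimension $m\in[d^\delta,d/2]$ and one other cell. The baseline needs about $d^k$ examples to learn degree $k$. After training on $d^{1+\varepsilon}$ source examples with $m^{1+\varepsilon}$ outputs, projection needs about $m^k$, for every fixed $k$. Yet for $\varepsilon<1$, the source model has learned only the affine part of its own tasks.

The nonlinearity of the second kernel is essential here. A linear second stage has a $c_s$-dimensional range, so by Lemma 4a it needs about $m^k$ source outputs. The theorem also describes negative transfer: a type with small $\ell_b$ is lost if one of its cells is much larger than $c_s$.

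Independent centered noise of bounded variance in the target labels changes the risk by only $O(1/\lambda)$; see Lemma 1.

### 2.3 Optimality of projection

We next compare projection with arbitrary algorithms. Let $(\chi_{\mathbf k,l})_l$ be an orthonormal basis of $V_{\mathbf k}$. Choose any weights $e_{\mathbf k}\ge0$ that sum to one and are supported on types involving only shared cells. Draw
$$f_t=\sum_{\mathbf k,l}\sqrt{\frac{e_{\mathbf k}}{\dim V_{\mathbf k}}}\;g_{\mathbf k,l}\,\chi_{\mathbf k,l},\tag{1}$$
where the $g_{\mathbf k,l}$ are standard Gaussians, independent of each other and of the inputs and source tasks. In this subsection, the risk is also averaged over $f_t$ and $U$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $n_t\le n_s$, and let the target be given by (1). Let $U$ be an independent, uniformly random orthogonal transformation of each band. Let $\tilde f$ be any predictor computed from the two datasets. Suppose that one of the following holds:*

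*a) $c_s\ge\min\{n_t,\ \max_{C\text{ shared}}m_C\}$.*

*b) The predictor $\tilde f$ reads the test input only through a representation of $c_s\,d^{o(1)}$ bits, constructed from the source dataset alone.*

*Then, for every fixed $\varepsilon\in(0,1]$,*
$$\mathcal R(\tilde f)\ \ge\ \mathcal R(\hat f_t)-\sum_{\mathbf k:\ d^{-\varepsilon}<\ell_p(\mathbf k)<d^\varepsilon}e_{\mathbf k}-o(1).$$

The proof is in Appendix D. The competing algorithm may use unlimited computation and may know the cell sizes, the source family and the weights $e_{\mathbf k}$. Projection uses none of this information, and it matches that algorithm whenever the critical types have vanishing weight. Case (b) covers any frozen representation of width $c_s$ stored with $O(\log d)$ bits per coordinate, followed by any prediction rule.

### 2.4 Logarithmic scaling laws for scale-invariant data

Fix $\theta\in(0,1]$ and $\delta_0\in(0,1)$. We use one band for each octave $j$ with $\delta_0J\le j\le J$, and denote the number of octaves by $J'$. Band $j$ consists of a shared cell $C_j$ of size $\lceil2^{\theta j}\rceil$ and a second cell of size $2^j$. Each band has total variance $1/J'$. Thus $\theta$ measures how much of each octave is relevant to the tasks.

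The tasks weight all octaves equally. The target is
$$f_t(z)=\sigma\Big(\frac1{\sqrt{J'}}\sum_j\langle w_j,z_{C_j}\rangle\Big),\tag{2}$$
where the $w_j$ are arbitrary unit vectors and $\sigma:\mathbb R\to[-1,1]$ is a fixed measurable function. Let $a_k$ be the square of the $k$th normalized Hermite coefficient of $\sigma$. The source tasks have the same form, with independent uniform unit vectors and any fixed link in $[-1,1]$ whose first Hermite coefficient is nonzero.

**Corollary 1.** *Let Assumption 3 hold, and let $n_t=d^{t+o(1)}$, $n_s=d^{s+o(1)}$ and $c_s=d^{\gamma+o(1)}$ with $t,s,\gamma>0$. Let $E_b$ and $E_p$ be the limits of the explained variance $\|f_t\|^2-\mathcal R$ for the baseline and projected predictors, as $J\to\infty$ and then $\delta_0\to0$. Put*
$$\tau=\min\{1,s,\gamma/\theta\},\qquad \Lambda(v)=\sum_{k\ge0}a_k\frac{v^k}{k!}.$$

*a) The limits exist. If $Y_1,Y_2,\dots$ are independent and uniform on $[0,1]$, then*
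$$E_b=\sum_ka_k\,\mathbb P\Big(\sum_{i\le k}Y_i<t\Big),\qquad 
E_p=\sum_ka_k\,\mathbb P\Big(\theta\sum_{i\le k}Y_i<t,\ \max_{i\le k}Y_i<\tau\Big).$$

*b) We have $E_b=\Lambda(t)$ for $t\le1$, and $E_p=\Lambda(t/\theta)$ for $t\le\theta\tau$. As $t\to\infty$, $E_p$ tends to $\sum_ka_k\tau^k$.*

*c) If $\sigma=\operatorname{sign}$, then $\frac2\pi v\le\Lambda(v)\le1.03\cdot\frac2\pi v$ on $[0,1]$.*

*d) If $a_1>0$ and $a_k\le a_1$ for all $k\ge2$, then the least-squares line for $\Lambda$ on any interval $[0,T]\subseteq[0,1]$ has coefficient of determination at least $0.98$.*

**Remarks.** The proof is in Appendix E. For halfspace labels and the ranges in (b), the two limits are given to within 3% by
$$E_b\approx\frac2\pi\cdot\frac{\log n_t}{\log d},\qquad E_p\approx\frac2{\pi\theta}\cdot\frac{\log n_t}{\log d}.$$
The model thus produces both the logarithmic curve and the larger slope after transfer reported in [1]. In this range, $n_t$ examples after transfer are worth $n_t^{1/\theta}$ examples without it. The source sample size and the number of outputs determine the final plateau, but do not affect the initial slope.

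The source model need not be accurate. With halfspace tasks and $s=1$, it explains less than 66% of the variance of its own labels. For any fixed $t,\gamma>0$, however, $E_p$ tends to one as $\theta\to0$.

Theorem 2 applies to a Gaussian target with the same variance in each type as (2). It does not assert optimality for (2) itself, whose special form another algorithm could exploit.

### 2.5 Transfer via translation and from one-hot labels

The second operation of [1] is *translation*. Given a machine $\hat f_s$ trained on one source task $f_s$, it adds a second machine with kernel $\kappa$, trained on the target residuals $f_t-\hat f_s$. Write $\Pi_n$ for the projection onto the types with $D(\mathbf k)<n$.

**Corollary 2.** *Let Assumptions 1 and 3 hold, let $n_t\le n_s$, and let $\|f_s\|,\|f_t\|\le1$. Suppose that, for some fixed $\varepsilon>0$, both functions have vanishing norm on the types for which $D(\mathbf k)$ is within a factor $d^\varepsilon$ of $n_s$ or $n_t$. Then the translated predictor has risk*
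$$\|(\Pi_{n_s}-\Pi_{n_t})(f_t-f_s)\|^2+\|(I-\Pi_{n_s})f_t\|^2+o(1).$$

Unlike projection, translation cannot reach the types beyond the resolution of the source model.

So far, every source example has carried $c_s$ labels. To model one class label per example, let the source tasks take values in $[0,1]$. Assign class $a$ with probability $f^{(a)}(z)/c_s$, and a background class otherwise. Encode class $a$ by $c_s$ times the $a$th basis vector, and the background by zero.

**Proposition 1.** *With these labels and source ridge $c_s\lambda$, Theorem 1 holds after enlarging the critical set to contain every type with $\ell_p<1$ that involves a cell with $D_C>d^{-\varepsilon}n_s/c_s$. In particular, it holds unchanged if $n_s/c_s\ge d^{1+2\varepsilon}$.*

Both statements are proved in Appendix F.

## 3 Discussion

We determined the limiting risk of nonlinear kernel transfer in a multiscale model, proved its optimality for Gaussian targets under the conditions of Theorem 2, and derived a logarithmic law from scale invariance. We close with the underlying mechanism and the limits of these results.

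**Why an inaccurate source model can be useful.** Kernel regression is linear in the labels. A linear combination of its outputs is therefore the model that would have been obtained by training on that combination of tasks. Such a combination can be easy to learn even when every individual task is hard. Our proof finds a combination that isolates each hidden coordinate. The second kernel then forms products of these combinations, without having to identify them.

**Choosing the number of classes.** The guarantee in Proposition 1 requires both many classes and many examples per class. This is consistent with the observation in [1] that adding classes at a fixed sample size can hurt. We have not shown that the condition on examples per class is necessary.

**Scope of the analysis.** Our laws concern squared error and resolve sample sizes up to small powers of $d$. We do not give a formula for classification accuracy, and we do not treat exact interpolation or a shift in the input distribution. It also remains to determine what is transferred when the source tasks depend on a cell only nonlinearly, or not at all.

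# Appendix

## A Review of Analysis on Products of Spheres

We use the following standard facts. Put $k_0=\lceil(A+1)/\delta\rceil$.

**(F1) Symmetry.** The spaces $V_{\mathbf k}$ are irreducible and pairwise inequivalent under $G$. By Schur's lemma, every bounded self-adjoint operator commuting with $G$ is a scalar on each $V_{\mathbf k}$. Bounded invariant quadratic forms are diagonal in the same sense.

**(F2) Monomials.** If $S$ contains $k_C$ distinct coordinates from each cell $C$, then $z_S=\prod_{i\in S}z_i$ belongs to $V_{\mathbf k}$. We say that $S$ *represents* $\mathbf k$. Distinct monomials of this form are orthogonal. For bounded degree, $\|z_S\|\to1$, and always $\|z_S\|\le1$. Counting these monomials, and using that the dimension of spherical harmonics is nondecreasing in the degree, gives
$$\dim V_{\mathbf k}\ge k_0^{-k_0}\min\{m(\mathbf k),d^{A+1}\}.\tag{3}$$
Every type of degree above $k_0$ has $D(\mathbf k)\ge m(\mathbf k)\ge d^{A+1}$.

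**(F3) Tails.** If $\xi$ is uniform on the sphere of radius $r\sqrt n$ in $\mathbb R^n$, then $\mathbb Ee^{\langle v,\xi\rangle}\le e^{r^2|v|^2/2}$. Hence, for any fixed input $x'$, the variable $\langle x,x'\rangle$ is sub-Gaussian with variance proxy $\sum_Cm_C/D_C^2\le d^{-\delta}$.

**(F4) Hypercontractivity.** For $p\ge2$, a polynomial $h(z)$ of degree at most $M$ satisfies $\|h\|_p\le(p-1)^{M/2}\|h\|$. This is the tensorized form of Beckner's inequality [15].

**(F5) Gaussian approximation.** For $N\le n-4$, any $N$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ are within total variation distance $2(N+3)/(n-N-3)$ of independent standard Gaussians [16]. Also, an $n\times N$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt N-v$ with probability at least $1-e^{-v^2/2}$ [17].

## B Lemmas on Kernel Regression

The first lemma is a standard leave-one-out estimate, in the spirit of [18]. We write $\|\cdot\|_K$ for the reproducing kernel Hilbert space norm.

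**Lemma 1.** *Suppose $K(x,x)\le1$, and let $\mathcal Tf$ be the machine with ridge $\lambda$ trained on $n$ examples labeled by $f$. For every $h$ with $\|h\|_K<\infty$,*
$$\big(\mathbb E\|\mathcal Tf-f\|^2\big)^{1/2}\le(1+1/\lambda)\Big(\|f-h\|+\sqrt{\lambda/n}\,\|h\|_K\Big).$$
*Moreover, $\mathbb E\|\mathcal Tf\|_K^2\le n\|f\|^2/\lambda$. Label noise that is independent across examples, with conditional mean zero and conditional variance at most $\nu^2$, adds at most $\nu^2/\lambda$ to the mean squared distance from any fixed function.*

*Proof.* Take $n+1$ examples and let $H=\lambda(K_{n+1}+\lambda I)^{-1}$. Then $0\preceq H\preceq I$ and $H_{jj}\ge\lambda/(1+\lambda)$. By block inversion, the machine trained without example $j$ has residual $(Hy)_j/H_{jj}$ at that example. Exchangeability gives
$$\mathbb E\|\mathcal Tf-f\|^2\le(1+1/\lambda)^2\,\frac{\mathbb E|Hy|^2}{n+1}.$$
The vector $\mathbf h$ of values of $h$ equals $K_{n+1}^{1/2}w$ for some $|w|\le\|h\|_K$. Hence $|Hy|\le|y-\mathbf h|+\sqrt\lambda\,\|h\|_K$, which proves the first claim.

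Comparing the ridge objective with its value at zero gives $\lambda\|\mathcal Tf\|_K^2\le\sum_{j\le n}y_j^2$. Finally, the leave-one-out prediction has weights $-H_{jl}/H_{jj}$ for $l\ne j$. Their squares sum to $(H^2)_{jj}/H_{jj}^2-1\le1/H_{jj}-1\le1/\lambda$. ∎

The next lemma uses truncation and hypercontractivity, as in [19].

**Lemma 2.** *Fix $p\ge2$ and $A'>0$. If $h=\sum_j\alpha_j\kappa(\langle x,x^{(j)}\rangle)$ and $\sum_j|\alpha_j|\le d^{A'}$, then, uniformly in $h$ and $i$,*
$$\|h-z_i\|_p\le O(1)\,\|h-z_i\|+o(1).$$

*Proof.* Truncate $\kappa$ at a fixed degree $M>2A'/\delta$. The remainder is bounded by $|\langle x,x^{(j)}\rangle|^M$, which has $L^p$ norm $O(d^{-\delta M/2})$ by (F3). Thus $h-z_i$ is within $o(1)$ in $L^p$ of a polynomial of degree at most $M$. Apply (F4). ∎

**Lemma 3.** *Fix $k\ge0$ and $\eta>0$. There is a function $\psi$ with $0\le1-\psi(u)\le\min\{1,\eta|u|^2\}$ such that, for all $v_1,\dots,v_k$, the function*
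$$h(u)=\psi(u)\prod_{i\le k}\langle v_i,u\rangle$$
*has squared Laplace kernel norm $O\big(\prod_i|v_i|^2\big)$. The constant depends only on $k$, $\eta$ and $L$.*

*Proof.* We have $e^{-L|u-u'|}=\int_0^\infty e^{-r|u-u'|^2}\mu(dr)$, where $\mu$ has the positive density $\frac L{2\sqrt\pi}r^{-3/2}e^{-L^2/(4r)}$. The Laplace kernel therefore has the features
$$e^{-r|u|^2}\sqrt{(2r)^j/j!}\;u^{\otimes j},\qquad j\ge0,\quad r\sim\mu.$$
Let $R=[\eta/2,\eta]$ and $\psi(u)=\mu(R)^{-1}\int_Re^{-r|u|^2}\mu(dr)$. Representing $h$ by the features with $j=k$ and $r\in R$ bounds its squared norm by $k!\,\eta^{-k}\mu(R)^{-1}\prod_i|v_i|^2$. ∎

## C Proof of Theorem 1

All limits below hold along arbitrary sequences of types satisfying the stated conditions. They are therefore uniform over those types.

We first establish one obstruction for each of the three resources. For a closed subspace $W\subseteq L^2$ with orthogonal projection $P_W$, define its *overlap* with a type by
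$$\omega_{\mathbf k}(W)=\frac1{\dim V_{\mathbf k}}\sum_l\|P_W\chi_{\mathbf k,l}\|^2=\int_G\|P_W(\chi\circ g)\|^2\,dg.$$
By (F1), the second equality holds for every unit vector $\chi\in V_{\mathbf k}$. Part (a) below is the usual dimension argument [20], and part (b) adapts a standard entropy bound [21].

**Lemma 4.** *Fix $\varepsilon\in(0,1]$.*

*a) If $\dim W\le n\le d^A$ and $m(\mathbf k)\ge nd^\varepsilon$, then $\omega_{\mathbf k}(W)\le n/\dim V_{\mathbf k}\to0$.*

*b) Let $W_M$ consist of the functions of a map $M(z)$ with at most $e^R$ values. If $|\mathbf k|\le k_0$ and $k_C\ge1$, then $\omega_{\mathbf k}(W_M)\le2R/(m_C-k_C+1)$.*

*c) Draw $N\le2d^A$ independent latent vectors $z^{(j)}$. Let $W_N$ consist of the functions of the inner products $\langle z_B,z_B^{(j)}\rangle$, over all bands $B$ and all $j$. If $|\mathbf k|\le k_0$, $k_C\ge1$ and $D_C\ge Nd^\varepsilon$, then $\mathbb E\,\omega_{\mathbf k}(W_N)\to0$.*

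*Proof.* Part (a) follows from $\operatorname{tr}P_W\le n$ and (3).

For (b), let $S'$ be a representing set with one coordinate of $C$ removed. The $m'=m_C-k_C+1$ monomials $z_{S'}z_i$, for $i\in C\setminus S'$, lie in $V_{\mathbf k}$ and have a common norm $\nu$. Given $z_{S'}$, the vector $z'=z_{C\setminus S'}$ is uniform on a sphere of some radius $r\sqrt{m'}$, and $\mathbb E[z_{S'}^2r^2]=\nu^2$.

Let $F$ be an event of conditional probability $\pi$. By Jensen's inequality and (F3),
$$\langle v,\mathbb E[z'\mid F,z_{S'}]\rangle\le r^2|v|^2/2+\log(1/\pi)$$
for every $v$. Optimizing gives $|\mathbb E[z'\mid F,z_{S'}]|^2\le2r^2\log(1/\pi)$. Average over the values of $M$, whose entropy is at most $R$, and then multiply by $z_{S'}^2$ and integrate. This yields
$$\sum_{i\in C\setminus S'}\big\|\mathbb E[z_{S'}z_i\mid M]\big\|^2\le\mathbb E\Big[z_{S'}^2\,\big|\mathbb E[z'\mid M,z_{S'}]\big|^2\Big]\le2R\nu^2.$$
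Applying this to $M\circ g^{-1}$ and averaging over $g\in G$ proves (b).

For (c), the law of $W_N$ is invariant under $G$. It thus suffices to prove $\mathbb E\|P_{W_N}z_S\|^2\to0$ for one representing set $S$. Fix $i\in S\cap C$. Let $C'$ be the large cell that Assumption 1 provides in the band of $C$, possibly $C$ itself. Put $E=C'\setminus S$, so that $N/|E|\to0$.

Let $\mathcal F$ be generated by the vectors $z^{(j)}$, by $|z_i|$, and by the coordinates of $z$ outside $E\cup\{i\}$. Given $\mathcal F$, the sign of $z_i$ is uniform and independent of $z_E$. The vector $z_E$ is uniform on a sphere of radius $r\sqrt{|E|}$, where $r\to1$ in probability. The inner products in the other bands are $\mathcal F$-measurable. Up to an $\mathcal F$-measurable shift, those in this band form the vector
$$\Theta=z_i\zeta+Z^\top z_E,$$
where $\zeta=(z_i^{(j)})_{j\le N}$ and $Z$ has columns $z_E^{(j)}$.

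Represent each $z_{C'}^{(j)}$ as a normalized Gaussian vector. Since $m_{C'}\ge d^\delta$, the normalizing factors tend to one uniformly in $j$, in probability. By (F5), $s_{\min}(Z)\ge\sqrt{|E|}/2$ with probability tending to one. Also by (F5), the conditional law of $Z^\top z_E$ is within $O(N/|E|)$ in total variation of $\mathcal N(0,r^2Z^\top Z)$. The distance between the conditional laws of $\Theta$ for the two signs of $z_i$ is therefore at most
$$O(N/|E|)+\frac{|z_i|\,|\zeta|}{r\,s_{\min}(Z)}.$$
This tends to zero in probability, because $\mathbb E|\zeta|^2=N$. Hence $\mathbb E[\operatorname{sign}z_i\mid\mathcal F,\Theta]\to0$ in probability. Now $z_S$ is $\operatorname{sign}z_i$ times an $\mathcal F$-measurable variable with bounded fourth moment. It follows that $\mathbb E[z_S\mid\mathcal F,\Theta]\to0$ in mean square, which proves (c). ∎

*Proof of Theorem 1.* Let $\mathcal T$ be the random linear map from the target function to the predictor. We may assume $\lambda\ge1$. Lemma 1 with $h=0$, applied conditionally on the source stage, gives
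$$\mathbb E\|\mathcal Tf-f\|^2\le(1+1/\lambda)^2\|f\|^2,\qquad\mathbb E\|\mathcal Tf\|^2\le9\|f\|^2.\tag{4}$$
Applying the same bound to each source task gives $\mathbb E|u|^2\le9$.

**Step 1: Reduction to one type.** Rotating all latent vectors and tasks by an element of $G$ preserves the kernel values and the labels. It also preserves the joint law of the latent vectors and source tasks. The quadratic forms
$$\mathbb E\|\mathcal Tf-f\|^2,\qquad\mathbb E\|\mathcal Tf-\Pi f\|^2,\qquad\mathbb E\langle\mathcal Tf,f\rangle$$
are therefore invariant, and hence diagonal by (F1). Let $\rho_{\mathbf k}$ be the value of the last form on unit vectors $\chi\in V_{\mathbf k}$. By (4),
$$\mathbb E\|\mathcal T\chi\|^2\le(1+1/\lambda)^2-1+2\rho_{\mathbf k}.$$
The critical types are controlled by (4). It remains to prove two claims:

(i) If $\ell(\mathbf k)\le d^{-\varepsilon}$, then $\mathbb E\|\mathcal Tz_S-z_S\|^2\to0$ for a representing set $S$.

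(ii) If $\ell(\mathbf k)\ge d^\varepsilon$, then $\rho_{\mathbf k}\to0$.

For projection, only types supported on shared cells need to be considered.

**Step 2: Recovering coordinates from the source outputs.** Suppose $\ell_p(\mathbf k)\le d^{-\varepsilon}$. Then $k=|\mathbf k|\le k_0$. For $i\in S$ in cell $C$, let
$$\beta_{a,i}=\langle f^{(a)},z_i\rangle,\qquad q_i=\mathbb E\beta_{a,i}^2.$$
Assumption 2 and invariance give $q_i\ge d^{-o(1)}/m_C$. The operator $\mathbb E[f\otimes f]$ commutes with $G$, so (F1) gives $\mathbb E[\beta_{a,i}f^{(a)}]=q_iz_i$. Thus the combined task
$$\phi_i=\frac1{c_sq_i}\sum_a\beta_{a,i}f^{(a)}$$
has mean $z_i$. By independence of the tasks and $\|f^{(a)}\|\le1$,
$$\mathbb E\|\phi_i-z_i\|^2\le\frac1{c_sq_i}\le d^{-\varepsilon+o(1)}.$$

Put $v_i=(\beta_{a,i})_a/(q_i\sqrt{c_s})$ and $\hat z_i=\langle v_i,u\rangle$. By linearity, $\hat z_i$ is the source machine trained on the labels $\phi_i$. The function $z_i$ has squared $\kappa$-norm at most $D_C/b_1$. Conditioning on the tasks and applying Lemma 1 with $h=z_i$ gives
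$$\mathbb E\|\hat z_i-z_i\|^2=O\Big(\frac1{c_sq_i}+\frac{\lambda D_C}{n_s}\Big)\to0.\tag{5}$$

If $y$ is the vector of labels $\phi_i$, the coefficients of $\hat z_i$ satisfy $\sum_j|\alpha_j|\le\sqrt{n_s}\,|y|/\lambda$. This is at most $d^{A+1}$ with probability tending to one. Lemma 2 then shows that $\|\hat z_i-z_i\|_{2k}\to0$ in probability. Also, $\mathbb E|v_i|^2=1/q_i$. By the inequalities of Hölder and Markov, with probability tending to one,
$$\Big\|\prod_{i\in S}\hat z_i-z_S\Big\|=o(1),\qquad\prod_{i\in S}|v_i|^2\le m(\mathbf k)\,d^{\varepsilon/2}\le n_td^{-\varepsilon/2}.\tag{6}$$
For $k=0$, these statements hold with empty products.

**Step 3: Claim (i) for projection.** Fix $\eta>0$, and condition on a source stage satisfying (6). Lemma 3 provides $h\circ u=\psi(u)\prod_{i\in S}\hat z_i$, with $\lambda\|h\|_K^2/n_t\to0$. Since $0\le\psi\le1$ and $(1-\psi)^4\le\eta|u|^2$,
$$\|z_S-h\circ u\|\le o(1)+\|z_S\|_4\big(\eta\,\mathbb E_z|u|^2\big)^{1/4}.$$
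Apply Lemma 1 to the second stage. If (6) fails, the conditional risk is still at most 4. Averaging over the source stage and using $\mathbb E|u|^2\le9$, we obtain
$$\limsup_{d\to\infty}\mathbb E\|\mathcal Tz_S-z_S\|^2=O(\sqrt\eta),$$
with a constant independent of $\eta$. Letting $\eta\to0$ proves (i).

**Step 4: Claim (ii) for projection.** Suppose the range of $\mathcal T$ lies in a random subspace $W$. Averaging over a basis of $V_{\mathbf k}$ and using Cauchy–Schwarz and (4) gives
$$|\rho_{\mathbf k}|\le3\big(\mathbb E\,\omega_{\mathbf k}(W)\big)^{1/2}.\tag{7}$$

If $m(\mathbf k)\ge n_td^\varepsilon$, apply Lemma 4a to the span of the $n_t$ kernel functions of the second stage. This covers every degree above $k_0$, so we may now assume $|\mathbf k|\le k_0$.

If the type involves a cell with $D_C\ge n_sd^\varepsilon$, apply Lemma 4c to the source examples. The features $u$ depend on $z$ only through its inner products with these examples, so the range of $\mathcal T$ lies in $W_{n_s}$.

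In the remaining case, the type involves a cell with $m_C\ge c_sd^\varepsilon$. Choose a $1/(dn_t)$-net of the ball of radius $d$ in $\mathbb R^{c_s}$, with $\exp(O(c_s\log d))$ points. Let $M(z)$ be a net point nearest to $u(z)$ if $|u(z)|\le d$, and an extra symbol otherwise. Lemma 4b gives $\omega_{\mathbf k}(W_M)\to0$.

For a unit target $\chi\in V_{\mathbf k}$, the function $\tilde h=\hat f_p(M)\mathbf 1_{|u|\le d}$ lies in $W_M$. The reproducing property gives
$$|\hat f_p(u)-\hat f_p(u')|^2\le2L|u-u'|\,\|\hat f_p\|_K^2.$$
Together with Lemma 1, this shows that $\mathbb E\|\tilde h-\mathbf 1_{|u|\le d}\mathcal T\chi\|^2=O(1/d)$. The excluded region contributes at most $3\|\chi\|_4\,\mathbb P(|u|>d)^{1/4}$ to $\rho_{\mathbf k}$. This tends to zero by (F4) and $\mathbb E|u|^2\le9$. Thus (7) holds for $W_M$ up to an additive $o(1)$, and (ii) follows.

**Step 5: The baseline predictor.** The monomial $z_S$ has squared $\kappa$-norm at most $D(\mathbf k)/b_k$. Lemma 1 with $h=z_S$ proves (i).

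For (ii), degrees above $k_0$ are covered by (7) and Lemma 4a. For $k\le k_0$, the reproducing property gives
$$\langle h,z_S\rangle^2\le\|h\|_\kappa^2\,\mu_S,\qquad\mu_S=\mathbb E\big[z_Sz_S'\,\kappa(\langle x,x'\rangle)\big],$$
where $z'$ is an independent copy of $z$. Average the integrand over the $2^k$ sign changes of the coordinates of $z$ in $S$. If all the resulting inner products lie in $[-\frac12,\frac12]$, this average is a $k$-fold difference of $\kappa$, bounded by
$$\max_{|r|\le1/2}|\kappa^{(k)}(r)|\;\frac{(z_Sz_S')^2}{D(\mathbf k)}.$$
By (F3), the complementary event has probability at most $2^{k+1}e^{-d^\delta/8}$. Since $D(\mathbf k)$ is polynomial in $d$, we conclude that $\mu_S=O(1/D(\mathbf k))$. Lemma 1 now gives $\rho_{\mathbf k}^2=O(n_t/D(\mathbf k))\to0$. ∎

## D Proof of Theorem 2

We may condition on any internal randomness of the algorithm. Let $\mathcal I$ consist of the two datasets together with the test input in case (a), or with its representation $M$ in case (b). For a random function $h$, write
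$$N(h)^2=\mathbb E\big(\mathbb E[h(z)\mid\mathcal I]\big)^2.$$
Then $N$ is a seminorm, $N(h)^2\le\mathbb E\|h\|^2$, and $\mathcal R(\tilde f)\ge1-N(f_t)^2$.

Split $f_t=f_0+f_1+f_2+f_3$ by types:

- $f_1$ contains the types with $m(\mathbf k)\ge n_td^\varepsilon$.
- $f_2$ contains the remaining types involving a cell with $D_C\ge n_sd^\varepsilon$.
- $f_3$ contains the remaining types involving a cell with $m_C\ge c_sd^\varepsilon$.
- $f_0$ contains the rest, which are the types with $\ell_p<d^\varepsilon$.

The types in $f_2$ and $f_3$ have degree at most $k_0$. We show that $N(f_j)\to0$ for $j=1,2,3$. In each case we reveal extra information, which can only increase $N$.

For $f_1$, reveal $U$, the source tasks and all latent vectors. The target labels are then $n_t$ linear measurements of the Gaussian coefficients. The posterior mean of $g_{\mathbf k,l}$ has variance equal to the corresponding diagonal entry of an orthogonal projection of rank at most $n_t$. This projection does not depend on the test vector. Averaging over that vector and using orthonormality and (3) gives
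$$N(f_1)^2\le n_t\max_{\mathbf k\text{ in }f_1}\frac{e_{\mathbf k}}{\dim V_{\mathbf k}}\to0.$$

For $f_2$, reveal all tasks, including $f_t$, and the $n=n_s+n_t$ latent training vectors. Since $U$ is uniform in each band, the law of the observed inputs given all latent vectors depends only on their Gram matrices within the bands. The norms within each band are deterministic. Hence the inputs reveal about the test vector exactly its inner products with the training vectors in each band. The conditional mean of $f_2(z)$ is thus $(P_{W_n}f_2)(z)$, with $W_n$ as in Lemma 4c. The Gaussian coefficients are independent of $W_n$, so
$$N(f_2)^2\le\sum_{\mathbf k\text{ in }f_2}e_{\mathbf k}\,\mathbb E\,\omega_{\mathbf k}(W_n)\to0.$$
Here we used $n\le2n_s$ and applied Lemma 4c with $\varepsilon/2$.

In case (a), $f_3=0$. In case (b), reveal $U$, all tasks and the latent training vectors. The conditional mean of $f_3(z)$ is $(P_{W_M}f_3)(z)$. The map $M$ is independent of the Gaussian coefficients, so Lemma 4b gives $N(f_3)^2\le d^{-\varepsilon+o(1)}$.

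Consequently,
$$\mathcal R(\tilde f)\ge1-\mathbb E\|f_0\|^2-o(1)=\sum_{\ell_p(\mathbf k)\ge d^\varepsilon}e_{\mathbf k}-o(1).$$
On the other hand, Step 1, claim (i) and (4) give $\mathcal R(\hat f_t)\le\sum_{\ell_p(\mathbf k)>d^{-\varepsilon}}e_{\mathbf k}+o(1)$. Subtracting proves the theorem. ∎

## E Proof of Corollary 1

Fix $\delta_0$. We have $d=2^{J+O(1)}$, and in octave $j$,
$$m_{C_j}=d^{\theta j/J+o(1)},\qquad D_{C_j}=d^{j/J+o(1)}.\tag{8}$$
Assumption 1 holds with $\delta=\theta\delta_0/2$.

Let $\xi_j=\langle w_j,z_{C_j}\rangle$. By (F5), the joint law of these variables is within $O(d^{-c})$ in total variation of independent standard Gaussians, for some $c>0$. For a set $Q$ of $k$ octaves, $\prod_{j\in Q}\xi_j$ is a unit vector of the type that is linear in the cells $C_j$, $j\in Q$. Computing its inner product with (2) for Gaussian variables, and bounding the error by Cauchy–Schwarz, gives for fixed $k$
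$$\Big\langle f_t,\prod_{j\in Q}\xi_j\Big\rangle^2=\frac{a_k\,k!}{(J')^k}+O(d^{-c/2}).\tag{9}$$
The case $k=1$, applied to the source link, verifies Assumption 2.

The sum of (9) over all $Q$ of size $k$ tends to $a_k$, while $\|f_t\|^2\to\sum_ka_k$. These components therefore account for the whole norm in the limit. At degree $k$, the $k$ values $j/J$ converge in law, after random ordering, to independent uniform variables on $[\delta_0,1]$.

Substitute (8) into Theorem 1. The limiting distributions have no atoms at the thresholds, so the critical norm vanishes as $J\to\infty$ and then $\varepsilon\to0$. This proves (a) with uniform variables on $[\delta_0,1]$. Letting $\delta_0\to0$ proves (a) by dominated convergence.

Part (b) follows because the simplex $\{y\in\mathbb R_+^k:\sum_iy_i<v\}$ has volume $v^k/k!$ and lies in $[0,\tau]^k$ when $v\le\tau$. The limit as $t\to\infty$ follows from monotone convergence.

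For (c), the identity $\sum_ka_kr^k=\frac2\pi\arcsin r$ gives
$$\Lambda(v)=\frac2\pi\Big(v+\frac{v^3}{36}+\frac{v^5}{1600}+\cdots\Big).$$
The coefficients in parentheses after the first are nonnegative, and their sum is at most $\frac1{36}+\frac1{1600}+\sum_{k\ge7}1/k!<0.03$.

For (d), rescale the interval to $[0,1]$. The function becomes $\sum_kc_kv^k$, with $0\le c_k\le c_1/k!$ for $k\ge1$. In $L^2[0,1]$, the component of $v^k$ along $v-\frac12$ and its residual after the best affine fit have norms
$$l_k=\frac{\sqrt3\,k}{(k+1)(k+2)},\qquad r_k=\frac{k-1}{\sqrt{3(2k+1)}}\,l_k.$$
We have $r_k>l_k/7$ for $k\ge2$. Also, $\sum_{k\ge1}l_k/k!=\sqrt3(3-e)>0.487$ and $\sum_{k\ge1}r_k/k!<0.066$. Therefore
$$\sum_{k\ge1}c_k(r_k-l_k/7)\le c_1\sum_{k\ge1}\frac{r_k-l_k/7}{k!}<0.$$
By the triangle inequality, the residual norm is at most one seventh of the norm of the linear component. The coefficient of determination is thus at least $49/50$. ∎

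## F Proofs of Corollary 2 and Proposition 1

*Proof of Corollary 2.* Let $\mathcal T_s$ and $\mathcal T_t$ be the two independent kernel regression maps. The residual of the translated predictor is $(I-\mathcal T_t)(f_t-\mathcal T_sf_s)$. By the baseline case of Theorem 1 and by (4), replacing $\mathcal T_sf_s$ with $\Pi_{n_s}f_s$ changes this residual by $o(1)$ in mean square. A second application of Theorem 1 replaces $\mathcal T_t$ with $\Pi_{n_t}$. Finally,
$$(I-\Pi_{n_t})(f_t-\Pi_{n_s}f_s)=(\Pi_{n_s}-\Pi_{n_t})(f_t-f_s)+(I-\Pi_{n_s})f_t,$$
and the two terms are orthogonal. ∎

*Proof of Proposition 1.* Given the tasks and $z$, the $a$th coordinate of the label has mean $f^{(a)}(z)$ and variance at most $c_s$. Lemma 1 with ridge $c_s\lambda$ gives $\mathbb E|u|^2\le9+1/\lambda$.

The combined label used in Step 2 has conditional mean $\phi_i(z)$ and conditional second moment at most $|v_i|^2$. Since $\mathbb E|v_i|^2=1/q_i$, the estimate (5) becomes
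$$\mathbb E\|\hat z_i-z_i\|^2=O\Big(\frac1{c_sq_i}+\frac{c_s\lambda D_C}{n_s}+\frac1{c_s\lambda q_i}\Big).$$
This tends to zero when $m_C\le c_sd^{-\varepsilon}$ and $D_C\le d^{-\varepsilon}n_s/c_s$. The coefficients of $\hat z_i$ remain polynomially bounded with probability tending to one, so Lemma 2 applies. The rest of the proof of Theorem 1 is unchanged. The last assertion follows from $D_C\le d^{1+o(1)}$. ∎
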